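\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[bottom = 4cm]{geometry}

\DeclareMathOperator*{\Argmax}{Arg\,max}
\DeclareMathOperator{\Conv}{Conv}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{conjecture}[definition]{Conjecture}

\begin{document}

\title{On the affinely independent case of the Demyanov-Ryabova conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of Sang's theorem that the Demyanov-Ryabova conjecture holds for families of polytopes whose vertices are affinely independent.

The conjecture asserts that iterating the Demyanov converter on a finite family of polytopes leads to a cycle of length at most two. For faces of a simplex we compute the converter explicitly: with one trivial exception, it returns exactly the faces that meet every member of the family.

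The theorem follows at once, together with the sharp bound that the cycle is entered after at most one conversion.
\end{abstract}

\section*{Introduction}

An exhauster describes a positively homogeneous function by a family of convex sets, much as a single convex set describes a sublinear function. The notion is due to Demyanov \cite{Demyanov99}. Families $E^*$ and $E_*$ of compact convex sets are called an upper and a lower exhauster of $h:\mathbb{R}^n\to\mathbb{R}$ if, respectively,
$$h(x)=\inf_{P\in E^*}\max_{v\in P}\langle v,x\rangle,
\qquad
h(x)=\sup_{P\in E_*}\min_{v\in P}\langle v,x\rangle.$$
The Demyanov converter \cite{Demyanov00} passes from one kind of representation to the other. Demyanov and Ryabova \cite{DR} conjectured that its iterates on a finite family of polytopes eventually have period at most two.

Sang \cite[Theorem 10]{Sang} proved this when the vertices of the polytopes, taken together, are affinely independent. Daniilidis and Petitjean \cite{DP} showed that the third iterate equals the first under a different hypothesis: the vertices are in convex position, and the family contains the convex hull of any $r$ of them, where $r$ is the least number of vertices of a member. Some hypothesis is needed, since Roshchina \cite{Roshchina} found a family in the plane with a cycle of length four.

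The only earlier proof of the affinely independent case that we know is the original one. It follows each proper face of the simplex through the iteration and shows that, once present, the face returns at every second step. This gives a stabilisation time for each proper face and each parity. Beyond all these times, the simplex itself is handled by an argument by contradiction that runs backwards along the sequence.

We compute a single conversion instead. Directions that take only two values on the vertices already produce the whole output, and this output is the family of transversals of the input. Taking transversals three times is the same as taking them once, which finishes the proof. This last fact is classical: it holds for every Galois connection \cite{Ore}, and its form for minimal transversals is the blocker duality of Edmonds and Fulkerson \cite{EF}. Our contribution is the identification of the converter with the transversal operator, which we have not found in the literature.

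We first fix the notation and state the conjecture. We then prove the formula for the converter and deduce the theorem. The final section, which the main proof does not need, applies the same idea to Sang's formulation by orderings.

\section*{Preliminaries}

Throughout, $n\geq 1$, all polytopes are nonempty, and all families are finite and nonempty.

\begin{definition}
The \emph{supporting face} of a polytope $P\subseteq\mathbb{R}^n$ in a direction $d\in\mathbb{S}^{n-1}$ is
$$P_d:=\Argmax_{x\in P}\langle x,d\rangle.$$
\end{definition}

\begin{definition}
The \emph{converter} $F$ acts on a family $\Omega$ of polytopes by
$$F(\Omega):=\{\Omega(d)\mid d\in\mathbb{S}^{n-1}\},
\qquad\text{where}\quad
\Omega(d):=\Conv\Big(\bigcup_{P\in\Omega}P_d\Big).$$
\end{definition}

Starting from a family $\Omega_0$, put $\Omega_{i+1}=F(\Omega_i)$, and let $C$ be the convex hull of the members of $\Omega_0$.

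\begin{conjecture}[Demyanov and Ryabova]\label{conj}
$\Omega_{i+2}=\Omega_i$ for all sufficiently large $i$.
\end{conjecture}

From now on $C$ is a simplex, of any dimension, with vertex set $V$, and every member of $\Omega_0$ is a \emph{sub-simplex} of $C$, that is, the convex hull of a nonempty subset of $V$. We identify each sub-simplex with its vertex set, so that $C$ itself is written $V$. Then $P_d$ is the set of those $v\in P$ for which $\langle v,d\rangle$ is largest, and
$$\Omega(d)=\bigcup_{P\in\Omega}P_d.$$
Thus every $\Omega_i$ is a family of nonempty subsets of $V$, and the word \emph{family} has this meaning below. A family \emph{covers} $V$ if its union is $V$. By the definition of $C$, the family $\Omega_0$ covers $V$.

\begin{definition}
The family of \emph{transversals} of $\Omega$ is
$$T(\Omega):=\{Q\subseteq V\mid Q\cap P\neq\emptyset\text{ for all }P\in\Omega\}.$$
\end{definition}

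Since $V\in T(\Omega)$, the family $T(\Omega)$ always covers $V$. We include the standard proof of the classical fact mentioned in the introduction.

\begin{lemma}\label{lem:T}
For every family $\Omega$ we have $\Omega\subseteq T^2(\Omega)$ and $T^3(\Omega)=T(\Omega)$.
\end{lemma}
\begin{proof}
Each member of $\Omega$ meets each transversal of $\Omega$, so $\Omega\subseteq T^2(\Omega)$. Replacing $\Omega$ by $T(\Omega)$ in this inclusion gives $T(\Omega)\subseteq T^3(\Omega)$. Applying $T$ to it instead gives $T^3(\Omega)\subseteq T(\Omega)$, because $T$ reverses inclusions.
\end{proof}

\section*{Affinely independent case}

We compute the converter in Proposition~\ref{prop:formula} and read off the main result in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:formula}
If $\Omega$ covers $V$ and $\Omega\neq\{V\}$, then $F(\Omega)=T(\Omega)$.
\end{proposition}
\begin{proof}
Each $\Omega(d)$ contains the nonempty subset $P_d$ of each $P\in\Omega$. Hence $F(\Omega)\subseteq T(\Omega)$.

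For the converse, let $Q$ be a nonempty proper subset of $V$. By affine independence, some affine function on $\mathbb{R}^n$ equals $1$ on $Q$ and $0$ on $V\setminus Q$. It is not constant, so we can normalise its gradient to a direction $d$. Then $P_d=P\cap Q$ if $P$ meets $Q$, and $P_d=P$ otherwise. Since $\Omega$ covers $V$, this gives
\begin{equation}\label{eq:key}
\Omega(d)=Q\cup\bigcup\{P\in\Omega\mid P\cap Q=\emptyset\}.
\end{equation}
If $Q$ is a transversal, then \eqref{eq:key} reads $\Omega(d)=Q$. So every transversal other than $V$ lies in $F(\Omega)$. To obtain $V$, choose a member $P\neq V$ of $\Omega$ and take $Q=V\setminus P$. Then \eqref{eq:key} reads $\Omega(d)=V$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $C$ be a simplex and let every member of $\Omega_0$ be a sub-simplex of $C$. Then $\Omega_{i+2}=\Omega_i$ for all $i\geq 1$. In particular, Conjecture~\ref{conj} holds for $\Omega_0$.
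\end{theorem}
\begin{proof}
It suffices to show that $\Omega_3=\Omega_1$.

Every vertex is a supporting face of $C$, so $F(\{V\})$ contains all singletons. A singleton is its own supporting face in every direction, so $F^2(\{V\})=\{V\}$. Hence $\Omega_3=\Omega_1$ if $\Omega_0$ or $\Omega_1$ equals $\{V\}$.

Otherwise, Proposition~\ref{prop:formula} gives $\Omega_1=T(\Omega_0)$ and then $\Omega_2=T^2(\Omega_0)$. By Lemma~\ref{lem:T} we have $\Omega_2\supseteq\Omega_0$, so $\Omega_2\neq\{V\}$ and the proposition applies once more. Therefore
\[
\Omega_3=T^3(\Omega_0)=T(\Omega_0)=\Omega_1.\qedhere
\]
\end{proof}

\noindent\emph{Note}: Some of these steps have precedents. A direction exposing a face is used in \cite[Lemma 7]{Sang} to recover that face after two conversions. The cycle through $\{C\}$ appears in \cite[Section 3]{DP}. Under the hypotheses of that paper, its Propositions 3.3 and 3.1 are counterparts of the inclusion $F(\Omega)\subseteq T(\Omega)$ and of our way of obtaining $V$.

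\begin{example}\label{ex}
Let $C$ be a triangle with vertices $a,b,c$, and write subsets as words. For the family $\Omega_0=\{ab,c\}$ of \cite[Example 12]{Sang}, listing transversals gives
$$\Omega_1=\{ac,bc,abc\},\qquad
\Omega_2=\{c,ab,ac,bc,abc\},\qquad
\Omega_3=\{ac,bc,abc\}.$$
Here $\Omega_2\neq\Omega_0$ and $\Omega_2\neq\Omega_1$. So neither the starting index nor the period in Theorem~\ref{thm:main} can be reduced.
\end{example}

\section*{Conversion by orderings of the vertex set}

Sang \cite{Sang} also studies a version of the converter in which directions are replaced by the linear orderings that they induce on the vertices. When $V$ is affinely independent, every linear ordering $\sigma$ of $V$ arises in this way, and the operator is
$$G(X):=\{X(\sigma)\mid \sigma\text{ a linear ordering of }V\},
\qquad
X(\sigma):=\{\max\nolimits_\sigma P\mid P\in X\}.$$
It may miss some transversals, but the next conversion is not affected by their absence.

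\begin{theorem}
If $X$ covers $V$, then $G^2(X)=G(T(X))$ and $G^4(X)=G^2(X)$.
\end{theorem}
\begin{proof}
For the first identity, we fix $\sigma$ and show that $G(X)(\sigma)=T(X)(\sigma)$. The left side lies in the right side because $G(X)\subseteq T(X)$.

Conversely, let $v=\max_\sigma Q$ with $Q\in T(X)$. Choose an ordering $\rho$ with $v$ at the top, the rest of $Q$ next, and $V\setminus Q$ at the bottom. Every member of $X$ meets $Q$ and some member contains $v$, so $v\in X(\rho)\subseteq Q$. Hence $v=\max_\sigma X(\rho)$, which belongs to $G(X)(\sigma)$.

Applying the first identity to $X$, $T(X)$ and $T^2(X)$, and using Lemma~\ref{lem:T}, we get
\[
G^4(X)=G^3T(X)=G^2T^2(X)=GT^3(X)=GT(X)=G^2(X).\qedhere
\]
\end{proof}

Unlike $F$, the operator $G$ can need two steps to enter its cycle. For the family $X=\{ab,c\}$ of Example~\ref{ex}, the computation in \cite[Example 12]{Sang} gives $G(X)=\{ac,bc\}$ and $G^3(X)=\{ac,bc,abc\}$.

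\end{document}
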